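# How Small Can the Mediating Groups Be? A Sharp Threshold for Network-Mediated Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network mediation analysis treats latent social groups as mediators. Its theory concerns a fixed number of large groups, whereas friendship surveys record a few names per person and involve many small groups. We ask how small the groups can be. For groups of size $s$ in a well-conditioned network on $n$ nodes, and friendship lists of sufficiently large constant length, the minimax error for the natural direct effect is of order $n^{-1/2}+e^{-\Theta(s)}$. Direct and indirect effects can therefore be estimated consistently exactly when $s\to\infty$, and at rate $n^{-1/2}$ exactly when $s$ is at least of order $\log n$. One name per person suffices for consistency. The estimator uses self-avoiding paths and needs neither an embedding nor the rank. If the degree diverges at any rate, it matches regression on the true latent positions, even with order $n/\log n$ latent dimensions.

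## 1. Introduction

A treatment can change an outcome by changing the company a person keeps. Hayes, Fredrickson and Levin (2025), henceforth HFL, model this by taking the latent positions of a low-rank network as mediators. They show that regression on a spectral embedding behaves like regression on the true positions. Their theorem fixes the latent dimension $d$ and, for binary networks, requires degrees much larger than $\sqrt n$.

Their social network data look different. Students in the Glasgow study named at most six friends, and HFL describe that school as made up of many small groups. For a second school, with 2,152 students, they select $d\approx120$. In such populations a larger sample brings more groups, while group sizes and degrees stay small. This raises a question: *how small can the groups be before the effect that they mediate can no longer be estimated?*

Our first contribution is an estimator whose bias is exponentially small in the group size $s$. It allows arbitrary fixed latent positions, unknown rank up to order $n/s$, and dependence among the names that one person gives. It attains rate $n^{-1/2}$ at a large constant degree once $s\ge C\log n$, although group memberships cannot in general be recovered at that degree.

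Our second contribution is a matching lower bound for surveys with lists of fixed length. We construct two populations whose direct effects differ by $e^{-O(s)}$ and whose data have the same distribution, however large $n$ is. The obstruction is the difficulty of telling one mixed-sex group from two single-sex groups that are on good terms.

Several lines of work are related. Le and Li (2022) obtain regression inference in blockmodels with $o(n^{1/4})$ communities and growing degrees. Cai (2022) and Li, Chakraborty and Lunde (2025) correct the bias that sparsity causes in regressions on centralities and subgraph counts. Li and Lunde (2026) give degree conditions for regression on embeddings. These three papers use a fixed graphon, which excludes small groups. Taing and Levin (2026) study misspecified embedding dimensions. Starck (2025) allows bounded degrees in a geometric model with outcomes that are smooth in the latent variables. Here the effects of different groups may be unrelated. Rohe, Qin and Fan (2014) study clustering, without regression, in blockmodels with almost linearly many blocks. We know of no earlier work that determines the group size needed for network regression.

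Our tools also have precedents. Self-avoiding paths were used for community detection by Massoulié (2014) and Hopkins and Steurer (2017). Kong and Valiant (2018) combine path statistics with polynomial approximation. Encoding self-avoidance by nilpotent variables is a known device (Schott and Staples, 2008). The new step is to show that a truncated nilpotent encoding preserves a spectral gap for paths as long as a constant fraction of the group size. The lower bound uses moment matching, following Lepski, Nemirovski and Spokoiny (1999). It resembles the exponentially narrowing bounds for short panels in Chernozhukov et al. (2013).

### Notation

We write $\|\cdot\|_q$ for the $\ell^q$ norm of a vector and the $\ell^q\to\ell^q$ norm of an operator. An unmarked norm is Euclidean or spectral. The pseudoinverse of $Q$ is $Q^\dagger$, its $i$th row is $Q_{i\cdot}$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ depend only on the parameters $\kappa,K,p$ below.

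## 2. Mediation by Many Small Groups

### 2.1 Motivating Example: One Group or Two?

Suppose some boys and girls name one another as friends, and the girls smoke more. If they form one group, the difference is a direct effect of sex. If they form two groups with ties between them, the difference may be entirely mediated. Schools contain both arrangements. A small group supplies only a few survey answers with which to tell them apart, and surveying other groups does not add to those answers. This is an incidental parameter problem, and we will measure how much of it can be removed.

### 2.2 Latent Structure and Survey Design

We condition on the latent positions $X\in\mathbb R^{n\times d}$. Let $Q=XX^\top$, and let $\Pi$ be the orthogonal projection onto the column space of $X$. The rank $d$ is unknown.

**Assumption 1 (Group size and conditioning).** For all $i,j$,
$$\sum_l|Q_{il}|\le1,\qquad |Q_{ij}|\le 1/s,\qquad \|Q^\dagger\|_q\le\kappa,$$
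where $\kappa\ge1$ and $q\in\{2,4\}$.

The second condition spreads each person's expected ties over many possible friends, and it defines the group size $s$. For $q=2$, the third says that the nonzero eigenvalues of $Q$ lie in $[1/\kappa,1]$. The case $q=4$ implies the case $q=2$, because an operator norm bounds the spectral radius. Taking traces gives $d\le\kappa n/s$.

**Example 1 (Blockmodels).** Take $n/s$ blocks of size $s$, with membership matrix $Z$, and put $Q=ZBZ^\top/s$. Let $B$ be symmetric and stochastic with diagonal entries at least $\lambda>1/2$. Diagonal dominance gives Assumption 1 with $q=4$ and $\kappa=1/(2\lambda-1)$. The pattern of ties between blocks is unrestricted.

**Example 2 (General latent positions).** Suppose the first two conditions hold and the nonzero eigenvalues of $Q$ are at least $\lambda>1/2$. Interpolation between $\ell^2$ and $\ell^\infty$ gives $\|(I-Q)^kQ\|_4\le(2-2\lambda)^{k/2}$. Since $Q^\dagger=\sum_{k\ge0}(k+1)(I-Q)^kQ$, the third condition holds with $q=4$ and $\kappa$ depending only on $\lambda$. This allows mixed and overlapping memberships.

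**Assumption 2 (Reported ties).** The observed matrix $A$ has zero diagonal, and $\mathbb EA_{ij}=mQ_{ij}$ for $i\ne j$. Either its rows are independent, or it is symmetric with independent entries above the diagonal. For some nonnegative matrix $V$ with row and column sums at most one,
$$\operatorname{Cov}(A_{i\cdot}/m)\preceq\nu\operatorname{diag}(V_{i\cdot})\quad\text{for all }i.$$

Here $m$ sets the scale of the degrees and $\nu$ is the noise level.

**Example 3 (Designs).** Take $V=|Q|$, entrywise.

- Independent Bernoulli or Poisson edges satisfy Assumption 2 with $\nu=1/m$.
- Independent respondents who each list at most $m$ names satisfy it with $\nu=1$, whatever the dependence within a list. This follows from Cauchy–Schwarz.
- If the entries of each list have nonpositive correlations, one may take $\nu=2/m$. Indeed, the covariance matrix $\Xi$ of a list then satisfies $v^\top\Xi v+|v|^\top\Xi|v|\le2\sum_j\Xi_{jj}v_j^2$.

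### 2.3 Outcomes and Estimands

Let $W=[\,T\ \ W_c\,]\in\mathbb R^{n\times p}$ contain a binary treatment and any controls. We condition on $W$ as well.

**Assumption 3 (Outcome model).** The outcomes satisfy
$$Y=W\beta_w+X\beta_x+\varepsilon.$$
The errors are independent of one another and of $A$, with mean zero and $\mathbb E\varepsilon_i^4\le K^4$. The vector $X\beta_x$ and the columns of $W$ have $\ell^4$ norm at most $Kn^{1/4}$, and $\|\beta_w\|\le K$. The constant vector lies in the span of $W_c$ and $X$. Finally,
$$\Sigma:=W^\top(I-\Pi)W/n\succeq K^{-1}I.\tag{1}$$

Condition (1) requires overlap only on average, so it permits single-sex groups.

Let $\beta_t$ be the first entry of $\beta_w$. Under the counterfactual assumptions of HFL, the natural effects take the form given by VanderWeele and Vansteelandt (2014):
$$\Psi_{\rm nde}=\beta_t,\qquad\Psi_{\rm nie}=\theta_t\beta_x.$$
Because we condition on $X$, we use the sample mediator coefficient $\theta_t=\tilde T^\top X/\|\tilde T\|^2$, where $\tilde T$ is the residual of $T$ on $(1,W_c)$. By (1), $\|\tilde T\|^2\ge n/K$. Hence $\hat\Psi_{\rm ate}=\tilde T^\top Y/\|\tilde T\|^2$ satisfies
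$$\mathbb E\,|\hat\Psi_{\rm ate}-\Psi_{\rm nde}-\Psi_{\rm nie}|\le Cn^{-1/2}.\tag{2}$$
The total effect is thus easy to estimate, and the problem is to divide it. We treat $m$ and the bounds $s,\nu,\kappa,K$ as known.

## 3. Estimation Theory for Small Groups

### 3.1 Regression with a Path Filter

An oracle who knew $X$ would compute
$$\tilde\beta_w=\{W^\top(I-\Pi)W\}^{-1}W^\top(I-\Pi)Y.$$
We replace $I-\Pi$ by a matrix whose expectation almost annihilates $X$.

**Definition 1 (Path filter).** Let $A^{(0)}=I$ and
$$A^{(k)}_{ij}=\sum A_{i_0i_1}A_{i_1i_2}\cdots A_{i_{k-1}i_k},$$
where the sum runs over distinct $i_0,\dots,i_k$ with $i_0=i$ and $i_k=j$. Put $\alpha=1/\{8\kappa\log(8\kappa)\}$. For an integer $L\ge1$, define
$$f(z)=\sum_{0\le j\le\alpha L}\binom Ljz^j(1-z)^{L-j}=\sum_{k=0}^Lf_kz^k,\qquad H=\sum_{k=0}^Lf_k\,m^{-k}A^{(k)}.$$

**Definition 2 (Estimators).** Let $\hat\beta_w$ be $(W^\top HW)^{-1}W^\top HY$, projected onto the ball of radius $2K$. Set it to zero if the inverse does not exist or if $L<1$. Put $\hat\Psi_{\rm nde}=\hat\beta_t$ and $\hat\Psi_{\rm nie}=\hat\Psi_{\rm ate}-\hat\beta_t$.

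The polynomial $f$ equals one at zero and is small on $[1/\kappa,1]$, so $f(Q)\approx I-\Pi$. This alone does not justify the estimator. In a single group with $Q_{ij}=1/s$, we have $Q^k\mathbf 1=\mathbf 1$, whereas
$$m^{-k}\,\mathbb EA^{(k)}\mathbf 1=\prod_{j=1}^k(1-j/s)\,\mathbf 1.$$
For $k$ proportional to $s$, these differ by an exponential factor. The main work is to show that the terms of $H$ still cancel.

Write $L_s=\lfloor s/(4\kappa)^8\rfloor-1$.

**Theorem 1 (Error bounds).** *Suppose Assumptions 1–3 hold.*

*(a) If $q=2$, $\nu\le1$ and $L=\min\{L_s,\lfloor\frac18\log n\rfloor\}$, then*
$$\mathbb E\|\hat\beta_w-\beta_w\|\le C(e^{-cs}+n^{-c}).$$

*(b) There is $\nu_0>0$, depending only on $\kappa$, such that if $q=4$, $\nu\le\nu_0$ and $L=\min\{L_s,\lceil8\kappa\log n\rceil\}$, then*
$$\mathbb E\|\hat\beta_w-\beta_w\|\le C(e^{-cs}+n^{-1/2}).$$

*The same bounds hold for $\hat\Psi_{\rm nde}$ and $\hat\Psi_{\rm nie}$.*

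For inference, put $\hat\Sigma=W^\top HW/n$, $\hat R=HW$, $\hat\varepsilon=H(Y-W\hat\beta_w)$ and $\omega=\nu^{1/2}+s^{-1/2}+n^{-1/2}$. Let $\hat\psi_i$ be the projection of $\hat R_{i\cdot}^\top\hat\varepsilon_i$ onto the ball of radius $\omega^{-1/2}$, and let $\hat\Lambda=n^{-1}\sum_i\hat\psi_i\hat\psi_i^\top$.

**Theorem 2 (Oracle inference).** *In the setting of Theorem 1(b), suppose $n\to\infty$, $\nu\to0$ and $s\ge10\kappa(4\kappa)^8\log n$. Then*
$$\sqrt n\,(\hat\beta_w-\tilde\beta_w)\to0\quad\text{in probability},$$
*and both causal estimators are within $o_p(n^{-1/2})$ of their oracle versions. If also $\mathbb E\varepsilon_i^2\ge1/K$ for all $i$, then*
$$\sqrt n\,\hat\Lambda^{-1/2}\hat\Sigma\,(\hat\beta_w-\beta_w)\Rightarrow N(0,I_p).$$

**Remark 1 (Degree and rank).** With independent Bernoulli edges, $\nu\to0$ only requires $m\to\infty$. Theorem 2 therefore gives the oracle equivalence that HFL prove for spectral regression, with arbitrarily slow degree growth and rank up to order $n/\log n$. Theorem 1(b) allows constant $m$. Each node is then isolated with probability at least $e^{-2m}$, provided $m\le s/2$, so its group need not be recoverable.

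**Remark 2 (One best friend).** Theorem 1(a) covers lists of length one. For such lists $A^\top A$ is diagonal, so the coordinate vectors are right singular vectors of $A$. Regression on the leading ones deletes the most frequently named students and leaves everyone else unadjusted. The path filter remains consistent as $s,n\to\infty$.

### 3.2 The Smallest Admissible Group Size

Take $p=1$, $q=4$, $\kappa\ge2$, $K\ge32$ and $\nu=1/m$. Consider the models satisfying Assumptions 1–3 with binary outcomes. Let $\mathcal R_{\rm list}$ be the minimax mean absolute error for $\Psi_{\rm nde}$ over those in which independent respondents list at most $m$ names. Define $\mathcal R_{\rm edge}$ likewise for symmetric networks with independent Bernoulli edges.

**Theorem 3 (Lower bounds).** *For integers $1\le m\le s\le n/200$ and an absolute constant $c>0$,*
$$\mathcal R_{\rm list}\ge c\,(n^{-1/2}+e^{-10ms}),\qquad\mathcal R_{\rm edge}\ge c\,(n^{-1/2}+e^{-17s^2}).$$

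By (2), the minimax errors for the direct and indirect effects differ by at most $Cn^{-1/2}$. Theorems 1 and 3 therefore give the answer to our question.

**Corollary 4.** *Fix $m$, and let $n\to\infty$ with $m\le s=s_n\le n/200$.*

*(a) Under either design, each natural effect can be estimated uniformly consistently if and only if $s\to\infty$.*

*(b) If $m\ge1/\nu_0$, then*
$$c\,(n^{-1/2}+e^{-10ms})\le\mathcal R_{\rm list}\le C(n^{-1/2}+e^{-cs}).$$
*Under the list design, each natural effect then has minimax error $O(n^{-1/2})$ if and only if $\liminf s/\log n>0$.*

**Remark 3 (What is not sharp).** For independent edges and $m\ge1/\nu_0$, we show that groups of order $\log n$ suffice for rate $n^{-1/2}$ and that groups of order $\sqrt{\log n}$ are necessary. We do not close this gap. We also do not determine how the exponent depends on $m$, or whether $q=2$ suffices in Theorem 1(b).

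## 4. Discussion

The results have three consequences.

**Group size and degree play different roles.** In well-conditioned networks, group size decides whether mediated effects can be learned at all. Degree affects precision: one name gives consistency, a long enough fixed list gives the parametric rate, and vanishing noise gives the oracle distribution.

**Adjusting for groups does not require finding them.** The estimator assigns no position to any node and selects no dimension. It does need a lower bound on the nonzero eigenvalues, which takes the place of knowing the rank.

**Single-sex groups cause more than a loss of sample size.** In our lower bound, about half the population lives in mixed groups with perfect overlap. The direct effect still cannot be estimated consistently at fixed $s$, because those groups cannot be reliably separated from the rest.

These are results about rates. Our constants are large and unoptimized, and we have not evaluated the estimator on simulated or real data. We also assume symmetric, low-rank nomination probabilities. Lists formed by ranking friends and keeping the top few need not have this form.

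## Appendix A. Proofs of Theorems 1 and 2

Throughout, $1\le L\le L_s$, $\delta=e^{-L/(8\kappa)}$ and $\bar H=\mathbb EH$. Both theorems reduce to two lemmas, which use only Assumptions 1 and 2.

**Lemma 5 (Mean).** *We have $\|\bar H\Pi\|\le8\kappa\delta$ and $\|\bar H-(I-\Pi)\|\le8\kappa\delta+32\kappa^2s^{-1/2}$.*

**Lemma 6 (Fluctuations).** *Let $u,v\in\mathbb R^n$ be fixed.*

*(a) If $\nu\le1$, then $\operatorname{sd}(u^\top Hv)\le11\cdot28^L\|u\|_4\|v\|_4$.*

*(b) If $q=4$ and $\nu\le\nu_0$, then*
$$\operatorname{sd}(u^\top Hv)\le C\sqrt\nu\,(\|u\|_4\|v\|_4+\delta\|u\|_2\|v\|_2),\qquad\mathbb E\|(H-\bar H)v\|^2\le C\nu\|v\|^2.$$

**Proof of Theorem 1.** The error never exceeds $3K$, so we may assume that $s$ and $n$, and hence $L$, exceed suitable constants. Put
$$\zeta=X\beta_x+\varepsilon,\qquad \hat U=W^\top H\zeta/n,\qquad U=W^\top(I-\Pi)\varepsilon/n.$$
Before projection, the estimation error is $\hat\Sigma^{-1}\hat U$. The oracle error is $\Sigma^{-1}U$, and $\mathbb E\|U\|\le Cn^{-1/2}$.

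Let $\eta=28^Ln^{-1/2}$ in case (a) and $\eta=\sqrt\nu(n^{-1/2}+\delta)$ in case (b). The lemmas give
$$\|\mathbb E\hat\Sigma-\Sigma\|\le C(\delta+s^{-1/2}),\qquad\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|\le C\eta.\tag{3}$$
Next,
$$n(\hat U-U)=W^\top\bar H\Pi X\beta_x+W^\top\{\bar H-(I-\Pi)\}\varepsilon+W^\top(H-\bar H)\zeta.$$
Apply Lemma 5 to the first two terms, using independence of the errors in the second. Apply Lemma 6 to the third, conditionally on $\varepsilon$, using $\mathbb E\|\zeta\|_4\le Cn^{1/4}$. This gives
$$\mathbb E\|\hat U-U\|\le C\{\delta+(ns)^{-1/2}+\eta\}.\tag{4}$$
By (1), (3) and Markov's inequality, $\|\hat\Sigma^{-1}\|\le2K$ outside an event of probability at most $C\eta$. Projection does not increase the error, so
$$\mathbb E\|\hat\beta_w-\beta_w\|\le C(n^{-1/2}+\delta+\eta).$$
In case (a), $\eta\le n^{-1/12}$ and $\delta\le C(e^{-cs}+n^{-c})$. In case (b), $\delta\le Ce^{-cs}+1/n$. The bound for the indirect effect follows from (2). ∎

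**Proof of Theorem 2.** Now $\delta\le1/n$ for large $n$. By (3) and (4), $\hat\Sigma-\Sigma=o_p(1)$ and $\sqrt n(\hat U-U)=o_p(1)$. The projection is inactive with probability tending to one, which proves the first claim. The oracle product of coefficients equals $\hat\Psi_{\rm ate}-\tilde\beta_t$, because $\tilde T$ is orthogonal to $W_c$ and to the oracle residuals. The claim for the causal estimators follows.

Put $R=(I-\Pi)W$, $\psi_i=R_{i\cdot}^\top\varepsilon_i$ and $\Lambda=n^{-1}\sum_i\mathbb E\psi_i\psi_i^\top\succeq K^{-2}I$. Since $\|\Pi\|_4\le\|Q\|_4\|Q^\dagger\|_4\le\kappa$, we have
$$n^{-1}\sum_i\mathbb E\|\psi_i\|^4\le C.\tag{5}$$
Lyapunov's theorem gives $\sqrt n\,\Lambda^{-1/2}U\Rightarrow N(0,I_p)$. It remains to show $\hat\Lambda-\Lambda=o_p(1)$.

The lemmas give $\|\hat R-R\|=O_p(\omega\sqrt n)$. Also,
$$\hat\varepsilon-\varepsilon=\{H-(I-\Pi)\}\zeta-\Pi\varepsilon-\hat R(\hat\beta_w-\beta_w),$$
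and $\mathbb E\|\Pi\varepsilon\|^2\le K^2d\le Cn/s$. Thus $\|\hat\varepsilon-\varepsilon\|=O_p(\omega\sqrt n)$. By Cauchy–Schwarz,
$$n^{-1}\sum_i\|\hat R_{i\cdot}^\top\hat\varepsilon_i-\psi_i\|=O_p(\omega).$$
Replacing each $\hat\psi_i$ by the projection of $\psi_i$ therefore changes $\hat\Lambda$ by $O_p(\omega^{1/2})$. By (5), removing that projection changes it by a further $O_p(\omega)$, and $n^{-1}\sum_i\psi_i\psi_i^\top-\Lambda=O_p(n^{-1/2})$. ∎

### A.1 Technical Preliminaries

Let $\rho=\alpha/8<1/(2\kappa)$. The circles
$$\Gamma_0=\{|z|=\rho\},\qquad\Gamma_1=\{|z-1|=1-1/(2\kappa)\}$$
bound disjoint discs.

**Lemma 7.** *We have $f(0)=1$. Moreover, $|f|\le2$ on $\Gamma_0$, $|f|\le\delta$ on $\Gamma_1$, and $|f|\le7^L$ on $\{|z|=3\}$.*

**Proof.** The first claim is immediate. On $\Gamma_0$, the binomial theorem gives
$$|1-f(z)|\le e^{-\alpha L}(|1-z|+e|z|)^L\le e^{-\alpha L+4\rho L}\le1.$$
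On $\Gamma_1$ we have $|z|\le2$, so
$$|f(z)|\le(8\kappa)^{\alpha L}\Big(|1-z|+\frac{|z|}{8\kappa}\Big)^L\le e^{L/(8\kappa)}\Big(1-\frac1{4\kappa}\Big)^L\le\delta.$$
The last bound follows from $|f(z)|\le(|z|+|1-z|)^L$. ∎

**Vector-valued norms.** For a finite-dimensional complex Hilbert space $\mathcal H$, let $\ell^q(\mathcal H)$ be $\mathcal H^n$ with norm $(\sum_i\|\phi_i\|^q)^{1/q}$. We use two standard facts.

- For $q<\infty$, a real $n\times n$ matrix has the same norm on $\ell^q(\mathcal H)$ as on $\ell^q$. This theorem of Marcinkiewicz and Zygmund follows by averaging the scalar inequality over a Gaussian real-linear functional on $\mathcal H$.
- Every operator on $\mathcal H^n$ satisfies $\|\cdot\|_4^2\le\|\cdot\|_2\|\cdot\|_\infty$. This is the Riesz–Thorin theorem for mixed norms (Benedek and Panzone, 1961).

By Jensen's inequality, $Q$ is a contraction on every $\ell^q(\mathcal H)$, $1\le q\le\infty$.

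**Encoding self-avoidance.** Index the standard basis of $(\mathbb C^2)^{\otimes n}$ by subsets $S\subseteq\{1,\dots,n\}$, where $i\in S$ means that factor $i$ holds the second basis vector. Let $\mathcal F$ be the span of the $e_S$ with $|S|\le L+1$. Set
$$N=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad N^2=0,\qquad\|N\|=2.$$
Let $N_i$ apply $N$ to factor $i$ and then project onto $\mathcal F$. Each application changes $|S|$ by at most one. The projections are therefore inactive when at most $L+1$ of these operators are applied to $e_\emptyset$. Consequently, for $k\le L$,
$$\langle e_\emptyset,N_{i_0}\cdots N_{i_k}e_\emptyset\rangle=\mathbf 1\{i_0,\dots,i_k\text{ are distinct}\}.\tag{6}$$

On $\mathcal F^n$ define $(\mathcal N\phi)_i=N_i\phi_i$, and for $v\in\mathbb R^n$ put $(Jv)_i=v_ie_\emptyset$. Both $\mathcal N$ and $\mathcal N^*$ have norm at most 2 for every $q$. Let
$$E=(A-\mathbb EA)/m,\qquad\mathcal Q=Q\mathcal N,\qquad\mathcal E=E\mathcal N.$$
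A self-avoiding path uses no diagonal entry, no row twice, and no unordered pair twice. Hence (6) and Assumption 2 give
$$H=J^*\mathcal Nf(\mathcal Q+\mathcal E)J,\qquad\bar H=J^*\mathcal Nf(\mathcal Q)J.\tag{7}$$

The operator $\mathcal Q$ maps into $\Pi\mathcal F^n$. Let $\mathcal S$ be its restriction to that subspace, and put $\mathcal G(z)=(z-\mathcal S)^{-1}\Pi$.

**Lemma 8 (The gap is preserved).** *The spectrum of $\mathcal S$ lies strictly inside $\Gamma_1$. On $\Gamma_0\cup\Gamma_1$, both $\mathcal G(z)$ and its adjoint have $\ell^2$ norm at most $4\kappa$. If Assumption 1 holds with $q=4$, their $\ell^4$ norms on $\Gamma_0$ are also at most $4\kappa$. These bounds remain true with $\mathcal F\otimes\mathcal H$ in place of $\mathcal F$, where all operators act trivially on $\mathcal H$.*

**Proof.** The following argument applies with any auxiliary factor $\mathcal H$. Let $O_i$ project onto the span of the $e_S$ with $i\in S$, so that $\sum_iO_i\preceq(L+1)I$. The upper left entry of $N-I$ is zero, and its other entries are $1,-1,-2$. Therefore
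$$|\langle a,(N_i-I)b\rangle|\le2\|O_ia\|\|b\|+2\|a\|\|O_ib\|.\tag{8}$$
Put $\tau=(L+1)/s\le(4\kappa)^{-8}$. Jensen's inequality gives
$$\sum_i\|O_i(Q\phi)_i\|^2\le\sum_{i,j}|Q_{ij}|\,\|O_i\phi_j\|^2\le\tau\|\phi\|_2^2.\tag{9}$$

Let $\mathcal D=Q(\mathcal N-I)Q$. Equations (8) and (9), with Cauchy–Schwarz, give $\|\mathcal D\|_2\le4\sqrt\tau$. Also $\|\mathcal D\|_\infty,\|\mathcal D^*\|_\infty\le3$. By interpolation, $\mathcal D$ and $\mathcal D^*$ have $\ell^2$ and $\ell^4$ norms at most $4\tau^{1/4}\le1/(4\kappa^2)$.

On $\Pi\mathcal F^n$ we have $\mathcal S=Q+\mathcal DQ^\dagger$. Thus $\|\mathcal S-I\|_2\le1-3/(4\kappa)$, which locates the spectrum.

Let $G_0(z)=(z-Q)^{-1}\Pi$. Both circles are at distance at least $1/(2\kappa)$ from $[1/\kappa,1]$, so $\|G_0\|_2\le2\kappa$ there. If $q=4$, the series $G_0=-\sum_{j\ge0}z^j(Q^\dagger)^{j+1}$ gives $\|G_0\|_4\le2\kappa$ on $\Gamma_0$. In each case $\|G_0\mathcal DQ^\dagger\|\le1/2$ in the relevant norm, and
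$$\mathcal G=\sum_{j\ge0}(G_0\mathcal DQ^\dagger)^jG_0$$
has norm at most $4\kappa$. The adjoint series obeys the same bounds, since $G_0(z)^*=G_0(\bar z)$. ∎

### A.2 Proof of Lemma 5

Cauchy's formula and Lemma 8 give, for every polynomial $h$,
$$\|h(\mathcal S)\|_2\le4\kappa\max_{\Gamma_1}|h|.$$
By (7), $\bar H\Pi=J^*\mathcal Nf(\mathcal S)J\Pi$. Lemma 7 yields the first bound.

Now let $\Pi v=0$ and $h(z)=(f(z)-1)/z$, so that $|h|\le4\kappa$ on $\Gamma_1$. Since $J^*\mathcal NJ=I$,
$$\bar Hv-v=J^*\mathcal Nh(\mathcal S)Q\mathcal NJv.$$
Using $N_je_\emptyset=e_\emptyset-e_{\{j\}}$ and $Qv=0$, we find
$$(Q\mathcal NJv)_i=-\sum_jQ_{ij}v_je_{\{j\}}.$$
Hence $\|Q\mathcal NJv\|_2^2=\sum_{i,j}Q_{ij}^2v_j^2\le\|v\|^2/s$, and $\|\bar Hv-v\|\le32\kappa^2s^{-1/2}\|v\|$. Adding the two bounds completes the proof. ∎

### A.3 Proof of Lemma 6

Expand (7) into words $\mathcal Q^{a_0}\mathcal E\mathcal Q^{a_1}\cdots\mathcal E\mathcal Q^{a_k}$. The words with $k=0$ give $\bar H$. For $1\le k\le L$, call $\sigma=(\mathbf 1\{a_l>0\})_{l=0}^k$ the *pattern* of the word. A word with this pattern has
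$$r=1+\sigma_1+\dots+\sigma_{k-1}$$
runs of consecutive letters $\mathcal E$. Let $Z_\sigma$ be the total contribution of the pattern to $u^\top Hv$. Then $u^\top(H-\bar H)v=\sum_\sigma Z_\sigma$, and
$$Z_\sigma=\sum_{\mathbf e}\Phi(\mathbf e)E_{e_1}\cdots E_{e_k}$$
for deterministic coefficients $\Phi$. Here $\mathbf e$ ranges over $k$-tuples of ordered pairs. Write $\|\Phi\|_V^2=\sum_{\mathbf e}|\Phi(\mathbf e)|^2\prod_lV_{e_l}$.

**Step 1: Reduction to the coefficients.** By (6), $\Phi(\mathbf e)$ vanishes unless the runs of $\mathbf e$ form $r$ vertex-disjoint self-avoiding paths. These paths are the connected components of its edge set. A given edge set thus arises from at most $2^rr!$ tuples, obtained by ordering and orienting the components. We claim that
$$\mathbb EZ_\sigma^2\le2^rr!\,\nu^k\|\Phi\|_V^2.\tag{10}$$

With independent undirected edges, monomials with different edge sets are orthogonal. Cauchy–Schwarz within each edge set gives (10).

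With independent rows, group the monomials by the set $S$ of the $k$ distinct rows that they use. Different groups are orthogonal. Each group is a linear form in $\bigotimes_{i\in S}E_{i\cdot}$, whose covariance satisfies
$$\bigotimes_{i\in S}\operatorname{Cov}(E_{i\cdot})\preceq\nu^k\bigotimes_{i\in S}\operatorname{diag}(V_{i\cdot}).$$
Cauchy–Schwarz within each edge set again gives (10).

**Step 2: A contour formula.** Put $M_0(z)=I$ and $M_1(z)=\mathcal G(z)Q\mathcal N$. On $|z|=3$,
$$M_1(z)=(z-\mathcal Q)^{-1}\mathcal Q=\sum_{a\ge1}z^{-a}\mathcal Q^a.$$
Let $\Phi_z(\mathbf e)$ be the value of
$$\langle Ju,\ \mathcal NM_{\sigma_0}\,E\,\mathcal NM_{\sigma_1}\,E\cdots E\,\mathcal NM_{\sigma_k}Jv\rangle$$
when the $l$th copy of $E$ is replaced by the matrix unit at $e_l$. Integrating term by term gives
$$\Phi(\mathbf e)=\frac1{2\pi i}\oint_{|z|=3}\frac{f(z)}{z^{k+1}}\Phi_z(\mathbf e)\,dz.\tag{11}$$
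The only poles are at zero and in the spectrum of $\mathcal S$. We may therefore also integrate over $\Gamma_0\cup\Gamma_1$.

On each circle, $M_1=\mathcal KQ\mathcal N$ for an operator with $\|\mathcal K\|_{q'},\|\mathcal K^*\|_{q'}\le\gamma$, with any auxiliary Hilbert factor. The choices are:

| Circle | $\mathcal K$ | $q'$ | $\gamma$ |
|---|---|---|---|
| radius 3 | $(z-\mathcal Q)^{-1}$ | $4$ | $1$ |
| $\Gamma_0$ or $\Gamma_1$ | $\mathcal G(z)$ | $2$ | $4\kappa$ |
| $\Gamma_0$, when $q=4$ | $\mathcal G(z)$ | $4$ | $4\kappa$ |

The first row follows from a Neumann series and the others from Lemma 8.

**Step 3: Bounding the integrand.** We show that, in each row of the table,
$$\|\Phi_z\|_V\le(4\gamma)^{k+1}s^{-(r-1)/2}\|u\|_{q'}\|v\|_{q'}.\tag{12}$$
Define $\mathcal V:\ell^{q'}(\mathcal H)\to\ell^{q'}(\mathcal H\otimes\mathbb C^{n\times n})$ by
$$(\mathcal V\phi)_i=\sum_jV_{ij}^{1/2}\,\phi_j\otimes\xi_{ij},$$
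where the $\xi_{ij}$ are orthonormal. Each use of $\mathcal V$ adds a new tensor factor, which records the edge used. Since $\|(\mathcal V\phi)_i\|^2=\sum_jV_{ij}\|\phi_j\|^2$, we have $\|\mathcal V\|_{q'}\le1$.

The vectors $(\mathcal N\mathcal V\phi)_i$ are orthogonal for different $i$. Therefore
$$\|(Q\mathcal N\mathcal V\phi)_l\|^2=\sum_iQ_{li}^2\|(\mathcal N\mathcal V\phi)_i\|^2\le\frac4s\sum_i|Q_{li}|\,\|(\mathcal V\phi)_i\|^2,$$
and so $\|Q\mathcal N\mathcal V\|_{q'}\le2s^{-1/2}$. It follows that $\|\mathcal NM_{\sigma_l}\mathcal V\|_{q'}\le4\gamma s^{-\sigma_l/2}$.

Set
$$x=(\mathcal NM_{\sigma_0})^*Ju,\qquad y=(\mathcal NM_{\sigma_1}\mathcal V)\cdots(\mathcal NM_{\sigma_{k-1}}\mathcal V)\,\mathcal NM_{\sigma_k}Jv.$$
Then $\|x\|_{q'}\le4\gamma\|u\|_{q'}$ and $\|y\|_{q'}\le(4\gamma)^ks^{-(r-1)/2}\|v\|_{q'}$. Write $e_1=(i,j)$ and apply Cauchy–Schwarz in $\mathcal F$. The weighted sum over $e_2,\dots,e_k$ becomes the squared norm of $y_j$, so
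$$\|\Phi_z\|_V^2\le\sum_{i,j}V_{ij}\|x_i\|^2\|y_j\|^2\le\|x\|_4^2\|y\|_4^2\le\|x\|_{q'}^2\|y\|_{q'}^2.$$
This proves (12).

We also need a vector version. The sum of $\|\Phi_z\|_V^2$ over the $n$ coordinate vectors $u$ is at most
$$\|\mathcal NM_{\sigma_0}\mathcal Vy\|_2^2\le(16\kappa)^{2k+2}s^{-(r-1)}\|v\|_2^2\qquad(z\in\Gamma_0\cup\Gamma_1).\tag{13}$$

**Step 4: Summing over patterns.** Since $r\le k\le L\le s$, we have $r!\le r^{r-1}\le s^{r-1}$. The power of $s$ in (12) thus cancels the factorial in (10). There are $2^{k+1}$ patterns for each $k$.

Apply Minkowski's inequality to (11) and use Lemma 7. The circle of radius 3 gives, for $\nu\le1$,
$$\operatorname{sd}(u^\top Hv)\le8\cdot7^L\sum_{k=1}^L\Big(\frac{8\sqrt{2\nu}}3\Big)^k\|u\|_4\|v\|_4\le11\cdot28^L\|u\|_4\|v\|_4.$$
This is (a).

For (b), use $q'=4$ on $\Gamma_0$ and $q'=2$ on $\Gamma_1$. Both circles have radius at most one, and $|z|\ge\rho$ on both. Hence
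$$\operatorname{sd}(u^\top Hv)\le\sum_{k\ge1}(2\nu)^{k/2}\Big(\frac{32\kappa}\rho\Big)^{k+1}\big(2\|u\|_4\|v\|_4+\delta\|u\|_2\|v\|_2\big).$$
The geometric series is at most $C\sqrt\nu$ when $\nu\le\nu_0:=\frac12\{\rho/(64\kappa)\}^2$. Summing (10) over coordinate vectors $u$, and using (13) in place of (12), gives the bound on $\mathbb E\|(H-\bar H)v\|^2$ in the same way. ∎

## Appendix B. Proof of Theorem 3

**Step 1: One block.** Let $b=m\lceil s/m\rceil\in[s,2s]$. A block has $b$ treated and $b$ untreated nodes. With $\chi_i=2T_i-1$, set
$$Q_{ij}=\frac{1+t\chi_i\chi_j}{2b}\quad\text{within the block},\qquad t\in\{0\}\cup[1/2,1].$$
There are no ties between blocks. At $t=0$ the block is one mixed group. Otherwise it consists of two single-sex groups.

Row sums equal one, and entries lie in $[0,1/s]$. For $t\ne0$, the pseudoinverse has entries $(1+t^{-1}\chi_i\chi_j)/(2b)$ and absolute row sums $1/t\le2$. For $t=0$, the block is its own pseudoinverse. Thus Assumption 1 holds with $q=4$ and $\kappa=2$.

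For the list design, divide the block into $m$ cells, each with $b/m$ treated and $b/m$ untreated nodes. Node $i$ independently draws one member of each cell, choosing $j$ with probability $mQ_{ij}$, and discards its own name if drawn. These probabilities sum to one in each cell. For the edge design, use independent Bernoulli$(mQ_{ij})$ edges. Both designs satisfy Assumption 2 with $\nu=1/m$.

Let $\mathsf P_t$ be the law of the block's network. Each of its probabilities is a polynomial in $t$ of degree at most
$$D=2bm\quad\text{for lists},\qquad D=2b^2\quad\text{for edges}.$$

Independently of the network, draw independent outcomes $Y_i\sim\text{Bernoulli}(1/2+gT_i)$, where $g\in[-1/2,1/2]$ is specific to the block. Their law $\mathsf O_g$ is polynomial in $g$ of degree at most $b$. If $t=0$, the outcome model holds when $g=\beta_t$. If $t\ne0$, it holds for every $g$, because $1$ and $T$ both lie in the block's latent span.

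**Step 2: Matching two mixtures.** We use two classical inequalities (Rivlin, 1990). Chebyshev's extremal inequality implies $|h(0)|\le6^D\max_{[1/2,1]}|h|$ for polynomials of degree at most $D$. Markov's inequality gives $\max|h'|\le2b^2\max|h|$ on $[-1/2,1/2]$ for polynomials of degree at most $b$.

Put $\Delta=b^{-2}6^{-D}$. The Hahn–Banach and Riesz representation theorems give signed measures $\mu_1$ on $[1/2,1]$ and $\mu_2$ on $[-1/2,1/2]$ such that
$$\int\mathsf P_t\,d\mu_1=\mathsf P_0,\qquad\int\mathsf O_g\,d\mu_2=\mathsf O_\Delta-\mathsf O_0.$$
Their total variation norms are at most $6^D$ and $2b^2\Delta$, and $\mu_2$ has total mass zero.

The product $\mu_1\otimes\mu_2$ therefore has positive and negative parts of equal mass, at most one. Adding a common measure to both parts, we can write $\mu_1\otimes\mu_2=\pi_0-\pi_\Delta$ for probability measures on $[1/2,1]\times[-1/2,1/2]$. It follows that
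$$\frac12\,\mathsf P_0\otimes\mathsf O_\beta+\frac12\int\mathsf P_t\otimes\mathsf O_g\,d\pi_\beta(t,g)\tag{14}$$
is the same distribution for $\beta=0$ and $\beta=\Delta$.

**Step 3: The population.** Use $n_0=\lfloor n/(2b)\rfloor-1\ge48$ blocks, which cover at least $n/2$ nodes. The remaining $n'\ge2b$ nodes form one untreated group, with $Q_{ij}=1/n'$ and Bernoulli$(1/2)$ outcomes. Under the list design, each of them draws a uniform $m$-subset of that group and discards its own name. The covariance of such a list is at most $(m/n')I$, as required.

For $\beta\in\{0,\Delta\}$, define a prior on models with $\beta_t=\beta$. Independently for each block, take $(t,g)=(0,\beta)$ with probability $1/2$, and otherwise draw $(t,g)$ from $\pi_\beta$. By (14), the two priors give exactly the same distribution of $(A,T,Y)$.

Every assumption except (1) holds surely. Each mixed block contributes $b/2$ to $T^\top(I-\Pi)T$. By Hoeffding's inequality, at least $n_0/4$ blocks are mixed with probability at least $1-e^{-6}$. On that event,
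$$T^\top(I-\Pi)T\ge n_0b/8\ge n/32,$$
so (1) holds too.

Under at least one of the two priors, any given estimator errs by $\Delta/2$ or more with probability at least $1/2$. It therefore does so with probability at least $1/2-e^{-6}$ in some model satisfying all the assumptions. Its worst-case mean absolute error is at least $\Delta/5$. Since $b\le2s$ and $4s^2\le e^{2s}$, we have $\Delta\ge e^{-10ms}$ for lists and $\Delta\ge e^{-17s^2}$ for edges.

**Step 4: The parametric term.** Make every block mixed, and compare $\beta_t=0$ with $\beta_t=1/(4\sqrt n)$. The network laws agree, and the Kullback–Leibler divergence of the second outcome law from the first is at most $1/4$. Le Cam's two-point bound gives error at least $cn^{-1/2}$. The larger of the two lower bounds is at least their average, which proves the theorem. ∎

## References

Benedek, A. and Panzone, R. (1961). The spaces $L^P$, with mixed norm. *Duke Mathematical Journal* 28.

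Cai, Y. (2022). Linear regression with centrality measures. arXiv:2210.10024.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Hayes, A., Fredrickson, M. M. and Levin, K. (2025). Estimating network-mediated causal effects via principal components network regression. *Journal of Machine Learning Research* 26.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Le, C. M. and Li, T. (2022). Linear regression and its inference on noisy network-linked data. *Journal of the Royal Statistical Society, Series B* 84.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

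Li, W., Chakraborty, N. and Lunde, R. (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.

Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, second edition. Wiley.

Rohe, K., Qin, T. and Fan, H. (2014). The highest dimensional stochastic blockmodel with a regularized estimator. *Statistica Sinica* 24.

Schott, R. and Staples, G. S. (2008). Nilpotent adjacency matrices, random graphs and quantum random variables. *Journal of Physics A* 41.

Starck, V. (2025). Improving control over unobservables with network data. arXiv:2511.00612.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

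VanderWeele, T. J. and Vansteelandt, S. (2014). Mediation analysis with multiple mediators. *Epidemiologic Methods* 2.
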